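# On the Bernstein-von Mises Theorem for Squared Error with Product Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite sequence of means is observed in normal noise of variance $1/n$, where $n\to\infty$ through the real numbers. The prior does not depend on $n$ and makes the means independent, with arbitrary distributions. Can $\ell_2$ credible balls around the posterior mean have their nominal coverage at every point of a Sobolev space of order $s$? Let $\rho_s=(8s-1)/(8s+3)$. If the mean squared distance from a posterior draw to the truth is $o(n^{-\rho_s})$ on a dense set of parameters, the answer is no. For most parameters in the sense of category, coverage then tends to 0 or 1 along a subsequence, at all levels but possibly one. In particular, the minimax rate is ruled out. The exponent is sharp. For $s>1/8$, every smaller positive exponent is attained by a prior for which the posterior and sampling distributions of the squared error merge, throughout the Sobolev space.

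## 1. Introduction

The squared distance between a parameter and its Bayes estimate has a posterior distribution and a sampling distribution. Freedman (1999), following Cox (1993), compared the two for priors that make the coordinates independent and normal. When the prior variances decay like a power, the distributions differ for almost all parameters drawn from the prior (his Theorem 3). When the variances decay exponentially, the distributions merge (his Theorem 6), but the parameters in question are then extremely smooth. Here we keep independence and drop normality. On a Sobolev space, there turns out to be a critical rate of convergence that separates the negative result from the positive one. It is slower than the minimax rate.

The assumptions are as follows.

(1) The data are $Y_i=\beta_i+\epsilon_i$, $i\ge1$, with $\beta\in\ell_2$ and independent $N(0,1/n)$ errors. The precision $n$ is a real number, as it is when Brownian motion with drift $\beta$ is watched for time $n$.

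(2) The prior is a product $\Pi=\pi_1\times\pi_2\times\cdots$ of probabilities on the line. It is carried by $\ell_2$ and does not depend on $n$.

The $\pi_i$ need not have densities, symmetry, or a common shape. The posterior $\Pi_Y$ is again a product. Write $\hat\beta$ for its mean, $b$ for a draw from it, and $\beta$ for the truth. Let

$$T_n(b)=\|b-\hat\beta\|^2,\qquad R_n(\beta)=E_\beta\int\|b-\beta\|^2\,\Pi_Y(db).\tag{3}$$

We call $R_n$ the risk. It is the mean squared error of $\hat\beta$ plus the expected total posterior variance. The credible ball $B_n(\gamma)$ is the smallest closed ball around $\hat\beta$ with posterior mass at least $\gamma$, where $0<\gamma<1$. For $s>0$, let $H^s$ be the Hilbert space with norm $\|\beta\|_s^2=\sum i^{2s}\beta_i^2$. The critical exponent is

$$\rho_s=\frac{8s-1}{8s+3}=1-\frac1{2s+3/4}.\tag{4}$$

**Theorem 1.** Assume (1) and (2). Suppose $R_n(\beta)=o(n^{-\rho_s})$ for each $\beta$ in a dense subset of $H^s$. Then there is a dense $G_\delta$ in $H^s$ with the following property. For each $\beta$ in it, there are $p\in[0,1]$ and $n_j\to\infty$ such that

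$$P_\beta\{\beta\in B_{n_j}(\gamma)\}\to\begin{cases}1&\text{for all }\gamma>p,\\0&\text{for all }\gamma<p.\end{cases}$$

The minimax squared error on a ball of $H^s$ has exponent $1-1/(2s+1)$, which exceeds $\rho_s$. Also, $\rho_s\le0$ for $s\le1/8$. This gives the corollary.

**Corollary 1.** Assume (1) and (2). Suppose the credible balls at two different levels have asymptotically correct coverage for every $\beta\in H^s$. Then $R_n$ cannot attain the minimax rate throughout $H^s$, even up to logarithmic factors. If $s\le1/8$, there is a finitely supported $\beta$ for which $R_n(\beta)$ does not tend to 0.

The main step is a bound on fluctuations. Let $V_i$ be the posterior variance of the $i$th coordinate.

**Theorem 2.** Assume (1) and (2). Fix $\beta\in\ell_2$ and $K\ge1$. Suppose $R_n(\beta)\le K/N$ for $N\le n\le4N$. Then, for at least half the $n$ in $[3N,4N]$,

$$\operatorname{var}_\beta T_n(\beta)+\sum_iE_\beta V_i^2\le CK^{3/2}/N^2,\tag{5}$$

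where $C$ is an absolute constant.

Informally, a product posterior with risk $K/n$ responds to only about $K$ coordinates. The truth can be moved in the coordinates it ignores, adding about $K^{-2s}$ to the squared error and leaving the credible radius alone. Coverage survives this change only if it is hidden by the randomness, which is at most $K^{3/4}/n$. So $K^{2s+3/4}$ must be at least of order $n$.

For Freedman's priors, the left side of (5) has order $K/N^2$, so the exponent $3/2$ may look wasteful. The next theorem shows that it is exact, and that $\rho_s$ is exact too. We write $\asymp$ for equality of orders.

**Theorem 3.** Assume (1). Let $s>1/8$ and $1<\alpha<2s+3/4$. Let $\max(2/3,\alpha-2s)<\theta<3/4$ and $d_n=n^{-1+\theta/\alpha}$. There is a prior satisfying (2), with $\pi_i=N(0,i^{-\alpha})$ except along a lacunary sequence of $i$'s, and there are constants $c_n\asymp n^{-1+1/\alpha}$, such that the following hold uniformly for $\beta$ in any bounded subset of $H^s$.

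(a) $R_n(\beta)=O(n^{-1+1/\alpha})$.

(b) The posterior law of $[T_n(b)-c_n]/d_n$ converges to $N(0,1)$, in $P_\beta$-probability.

(c) The sampling law of $[T_n(\beta)-c_n]/d_n$ converges to $N(0,1)$.

(d) $P_\beta\{\beta\in B_n(\gamma)\}\to\gamma$ for every $\gamma$.

**Remarks.**

(i) As $\alpha$ varies, $1-1/\alpha$ runs through $(0,\rho_s)$. Whether a risk of exact order $n^{-\rho_s}$ is compatible with (d) is left open.

(ii) The prior in Theorem 3 is artificial, and is meant only to locate the boundary. The randomness in (b) and the randomness in (c) come from different coordinates. The prior gives $H^s$ mass 0, so the theorem says nothing about parameters drawn from it.

(iii) Theorem 1 does not cover hierarchical priors that make the coordinates dependent, or priors that change with $n$.

The closest earlier results concern Gaussian priors. Johnstone (2010) studies merging for squared error as the dimension grows with $n$, and Leahu (2011) treats diagonal Gaussian priors in model (1). Knapik, van der Vaart, and van Zanten (2011, Theorem 4.2) show that with $\pi_i=N(0,i^{-\alpha})$ for all $i$ and $\alpha<2s+1$, coverage tends to 1 on $H^s$ at every level. By Theorem 3, a lacunary set of coordinates is enough to change this to exact coverage, when $\alpha<2s+3/4$. Castillo and Nickl (2013) obtain exact coverage for non-Gaussian product priors by using weaker norms; also see Ray (2017). Szabó, van der Vaart, and van Zanten (2015) keep the $\ell_2$ norm and inflate the radius. Nickl (2015) compares the two remedies. We know of no earlier lower bound for $\ell_2$ credible balls that applies to all product priors, and no earlier published example of a fixed prior with (a)–(c) on a Sobolev space.

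Theorem 2 is proved in Section 2, Theorem 1 in Section 3, and Theorem 3 in Section 4.

## 2. Fluctuations of the squared error

The method is to use convexity of the log marginal likelihood and average over the noise level. This idea is familiar in statistical mechanics (Ghirlanda and Guerra, 1998). In this section and the next, $C$ denotes absolute constants.

Let $\pi$ be any probability on the line. For real $w$ and $t>0$, put

$$\psi(w,t)=\log\int e^{wb-tb^2/2}\,\pi(db),\qquad\pi_{w,t}(db)=e^{wb-tb^2/2-\psi(w,t)}\,\pi(db).$$

Thus $\pi_{w,t}$ is the posterior when the precision is $t$ and the observation is $w/t$. Let $M$, $Q$, and $V=Q-M^2$ be its mean, second moment, and variance.

**Lemma 1.** If $t>t'>0$, then

$$\sqrt{Q(w,t)}\le\sqrt{Q(w',t')}+\frac{2|w-w'|}{t-t'}.$$

Proof. Use primes for values at $(w',t')$. The function $\psi$ is jointly convex, with gradient $(M,-Q/2)$. Hence

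$$(t-t')(Q-Q')\le2(w-w')(M-M')\le2|w-w'|\big(\sqrt Q+\sqrt{Q'}\big).$$

Factor $Q-Q'$ and cancel. QED

**Lemma 2.** Let $Z$ be $N(0,1)$, and evaluate $M$ and $V$ at $(\sqrt tZ,t)$. Then

(a) $\dfrac d{dt}EV=-\dfrac1{2t}E\{(Z^2-1)M^2\}$,

(b) $\dfrac d{dt}EM^2=EV^2-\dfrac2{3\sqrt t}E\{ZM^3\}$,

(c) $EV=E\{ZM\}/\sqrt t$.

Proof. We have $\log\int e^{tb^2/4}\,d\pi_{w,t}=O(1+w^2)$, locally uniformly in $t$. So all moments of $\pi_{w,t}$, and all derivatives of $\psi$, grow at most polynomially in $w$. This justifies differentiating under the expectation and integrating by parts.

Let $\mathcal H=\partial_t+\frac12\partial_w^2$, so that $\frac d{dt}Ef(\sqrt tZ,t)=E\mathcal Hf$. Since $\psi_w=M$, $\psi_{ww}=V$, and $\psi_t=-Q/2$, we have $\mathcal H\psi=-M^2/2$. Differentiation in $w$ gives $\mathcal HM=-MV$ and $\mathcal HV=-\frac12(M^2)_{ww}$. Therefore

$$\mathcal H(M^2)=V^2-2M^2V=V^2-\tfrac23(M^3)_w.$$

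All three claims now follow from $Ef_w=E\{Zf\}/\sqrt t$ and $Ef_{ww}=E\{(Z^2-1)f\}/t$. QED

**Proof of Theorem 2.** Change units, replacing $b$ by $\sqrt N(b-\beta)$ and $n$ by $t=n/N$. The truth is now 0. The $i$th posterior is $(\pi_i)_{w,t}$ with $w=\sqrt tZ_i$, where the $Z_i$ are independent $N(0,1)$ variables. Let $q_i(t)=EQ_i$. By assumption, $\sum q_i(t)\le K$ for $1\le t\le4$. In these units, the left side of (5) is

$$\Gamma(t)=\sum_i\big(\operatorname{var}M_i^2+EV_i^2\big).$$

By Markov's inequality, it is enough to show

$$\int_3^4\sqrt{\Gamma(t)}\,dt\le CK^{3/4}.\tag{6}$$

Put $a_i=\sqrt{q_i(1)}$ and $\bar q_i=q_i(3)+q_i(4)+\int_3^4q_i$. Then $\sum a_i^2\le K$ and $\sum\bar q_i\le3K$. Use Lemma 1 with $t'=1$, and average over a standard normal $w'$:

$$\sqrt{Q_i(w,t)}\le a_i+2|w|+2\quad\text{for }t\ge2.\tag{7}$$

Integrating Lemma 2(a) gives $\int_3^4E\{Z_i^2M_i^2\}\,dt\le C\bar q_i$. By (7),

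$$|Z_iM_i^3|\le C(1+a_i)(1+Z_i^2)M_i^2,\qquad M_i^4\le C(1+a_i)^2(1+Z_i^2)M_i^2$$

for $3\le t\le4$. With Lemma 2(b), these bounds yield

$$\int_3^4EV_i^2\,dt\le C(1+a_i)\bar q_i,\qquad\int_3^4EM_i^4\,dt\le C\bar q_i\ \text{ if }a_i\le1.$$

Since $a_i\le\sqrt K$,

$$\int_3^4\Big(\sum_iEV_i^2+\sum_{a_i\le1}\operatorname{var}M_i^2\Big)dt\le CK^{3/2}.\tag{8}$$

Now suppose $a_i>1$. Because $\operatorname{var}M_i^2\le2\operatorname{var}Q_i+2EV_i^2$, only $\operatorname{var}Q_i$ remains to be bounded. Let $f_i(t)=\sqrt{Q_i(0,t)}$. This function is non-increasing by Lemma 1, and $f_i(2)\le3a_i$ by (7). Fix $0<\tau\le1$ and put $\Delta_i(t)=f_i(t-\tau)-f_i(t+\tau)$. Then

$$\int_3^4\Delta_i(t)\,dt\le2\tau f_i(2)\le6\tau a_i.$$

Apply Lemma 1 twice, comparing $(w,t)$ with $(0,t-\tau)$ and with $(0,t+\tau)$:

$$\big|\sqrt{Q_i(w,t)}-f_i(t)\big|\le\Delta_i(t)+2|w|/\tau.$$

Multiply by $\sqrt{Q_i(w,t)}+f_i(t)\le Ca_i(1+|w|)$. It follows that the standard deviation of $Q_i$ is at most $Ca_i[\Delta_i(t)+1/\tau]$. Hence

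$$\int_3^4\Big(\sum_{a_i>1}\operatorname{var}Q_i\Big)^{1/2}dt\le C\sum_{a_i>1}a_i\int_3^4\Delta_i+\frac{C\sqrt K}\tau\le CK\tau+\frac{C\sqrt K}\tau.$$

Take $\tau=K^{-1/4}$. Together with (8), this proves (6). QED

## 3. The category argument

Consider the posterior masses of the open and closed balls whose boundary passes through the truth:

$$U_n^-(\beta)=\Pi_Y\{T_n(b)<T_n(\beta)\},\qquad U_n^+(\beta)=\Pi_Y\{T_n(b)\le T_n(\beta)\}.$$

If $U_n^+<\gamma$, then $B_n(\gamma)$ covers $\beta$. If $U_n^->\gamma$, it does not. We will move the truth slightly, so as to make $U_n^\pm$ nearly constant. Perturbations of this kind are standard in lower bounds for confidence balls (Li, 1989; Robins and van der Vaart, 2006). There, the perturbation has to escape every test. Here, it need only be ignored by the given posterior.

**Lemma 3.** Assume (1) and (2). Suppose $R_n(\beta^*)=o(n^{-\rho_s})$, and let $\delta>0$. For all large $N$, there are $n\in[3N,4N]$, $p\in[0,1]$, and $\beta$ with $\|\beta-\beta^*\|_s<\delta$, such that

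$$P_\beta\{p-\delta<U_n^-(\beta)\le U_n^+(\beta)<p+\delta\}>1-\delta.\tag{9}$$

Proof. Let $K$ be the larger of 1 and $N\sup_{N\le n\le4N}R_n(\beta^*)$. By (4), $K^{2s+3/4}=o(N)$. Use the units and notation of the previous proof, with $\beta^*$ as the origin. Fix $t\in[3,4]$ with $\Gamma(t)\le CK^{3/2}$.

*The perturbations.* Let $L\ge10$ be an integer, to be chosen in terms of $\delta$ alone. Put $\sigma=LK^{3/4}$ and $m=\lceil4L\sigma\rceil$. At most $K$ indices have $a_i>1$, and at most $L^{10}K$ have $q_i(t)>L^{-10}$. So there is a set $I$ of $m$ indices with $a_i\le1$ and $q_i(t)\le L^{-10}$, none larger than $C_LK$, where $C_L$ depends only on $L$.

For $j=1,\dots,L$, let $h^j$ have coordinates $\sqrt{4j\sigma/m}\le1$ on $I$ and 0 elsewhere. In the original units, this is the parameter $\beta^j=\beta^*+h^j/\sqrt N$, and

$$\|\beta^j-\beta^*\|_s^2\le(C_LK)^{2s}\,4L^2K^{3/4}/N\to0.$$

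Let $\Lambda_i$ be the likelihood ratio of $h_i^j$ to 0 in coordinate $i\in I$. By (7) and the Cauchy-Schwarz inequality, the expectation of $Q_i$ under $\beta^j$ is

$$E\{Q_i\Lambda_i\}\le q_i(t)^{1/2}\big(E\{Q_i\Lambda_i^2\}\big)^{1/2}\le CL^{-5}.$$

So, except with $\beta^j$-probability $C/L$,

$$\sum_{i\in I}Q_i\le\sigma/L^3.\tag{10}$$

*The sampling distribution.* On the event (10),

$$\Big|\sum_{i\in I}(M_i-h_i^j)^2-4j\sigma\Big|\le\frac\sigma{L^3}+\frac{4\sigma}L<\frac\sigma2.$$

The data outside $I$ have the same law under $\beta^j$ as under $\beta^*$. In particular, $\sum_{i\notin I}M_i^2$ has a mean $\mu$ that does not depend on $j$, and variance at most $\Gamma(t)\le C\sigma^2/L^2$. Put $x_j=\mu+4j\sigma$. Except with $\beta^j$-probability $C/L$,

$$|T_n(\beta^j)-x_j|<\sigma.\tag{11}$$

*The posterior distribution.* Let $S=\sum_{i\notin I}(b_i-M_i)^2$. For $j=0,\dots,L$, let $\varphi_j$ equal 1 to the left of $x_j+\sigma$, equal 0 to the right of $x_j+2\sigma$, and be linear in between. Let $G_j$ be the posterior expectation of $\varphi_j(S)$.

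Deleting the $i$th term of $S$ turns $G_j$ into a variable $G_j^{(i)}$ that does not depend on $Y_i$, and $|G_j-G_j^{(i)}|\le V_i/\sigma$. The Efron-Stein (1981) inequality for functions of independent variables gives

$$\operatorname{var}G_j\le\sum_{i\notin I}E\big(G_j-G_j^{(i)}\big)^2\le\Gamma(t)/\sigma^2\le C/L^2.\tag{12}$$

On (10), the posterior chance that $\sum_{i\in I}(b_i-M_i)^2>\sigma$ is at most $L^{-3}$. Since $x_{j-1}+2\sigma=x_j-2\sigma$, displays (10) and (11) imply

$$G_{j-1}-L^{-3}\le U_n^-(\beta^j)\le U_n^+(\beta^j)\le G_j.$$

The numbers $EG_j$ are non-decreasing and lie in $[0,1]$. Choose $j\ge1$ with $EG_j-EG_{j-1}\le1/L$, and let $p=EG_j$. By (12), both $U_n^\pm(\beta^j)$ are within $3/\sqrt L$ of $p$, except with probability $C/L$. Take $L$ large, and then $N$ large. QED

**Proof of Theorem 1.** For fixed $n$, the laws $P_\beta$ with $\beta\in\ell_2$ are equivalent, and continuous in $\beta$ for the variation norm. The risk is finite at some fixed parameter for all $n\ge n_0$. For these $n$, therefore, $\hat\beta\in\ell_2$ almost surely under every $P_\beta$.

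For fixed data, $U_n^-$ is lower semicontinuous in $\beta$ and $U_n^+$ is upper semicontinuous. By Fatou's lemma, the left side of (9) is lower semicontinuous in $\beta$. Let $O_j$ be the set of $\beta\in H^s$ satisfying (9) with $\delta=1/j$, for some $p\in[0,1]$ and some $n>\max(j,n_0)$. This set is open, and it is dense by Lemma 3. So $\bigcap O_j$ is a dense $G_\delta$, as in Section 4 of Freedman (1999).

Take $\beta$ in the intersection, and pass to a subsequence along which the $p$'s converge. Then $U_n^-$ and $U_n^+$ converge in probability to the same constant $p$. QED

**Remark.** Suppose every $\pi_i$ is log-concave. Then $V_i\le1/t$, by the inequality of Brascamp and Lieb (1976). The Gaussian Poincaré inequality gives $\operatorname{var}M_i^2\le4tE\{M_i^2V_i^2\}$, so $\Gamma(t)\le5K$. Lemma 3 can be run with $\sigma=LK^{1/2}$, and Theorem 1 holds with $(4s-1)/(4s+1)$ in place of $\rho_s$. Thus, for $\alpha>2s+1/2$, no log-concave product prior can serve in Theorem 3.

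## 4. The example

We start with a normal prior and insert two kinds of coordinates, far out in the sequence. The *spikes* are rarely non-zero, and the data cannot locate them. They add randomness to the posterior distribution of $T_n$ only. The *coins* have posteriors that settle near one of two points, according to the sign of the noise. They add randomness to the sampling distribution only.

We may assume $s\le\alpha$, since otherwise $s$ can be replaced by $\alpha$. Constants $c,C>0$ may now depend on $s,\alpha,\theta$, and the bound on $\|\beta\|_s$. Put $\kappa=4(\alpha-\theta)>1$, and for $t\ge1$ let

$$k(t)=t^{1/\alpha},\qquad x(t)=k(t)^{1/4},\qquad d(t)=k(t)^\theta/t=x(t)^{-\kappa}.$$

Let $F=\int_0^\infty u^\alpha(1+u^\alpha)^{-2}\,du$, and define

$$g(t)=\frac{\sqrt{2\kappa}}{\kappa-1/2}\,x(t)^{1/2-\kappa},\qquad A(t)=\frac{Fk(t)}t+g(t).$$

When the argument is omitted, it is $n$; thus $d=d_n$. Since $g(t)$ is a multiple of $k(t)^{\theta+1/8}/t$, we have $g=o(k/n)$ and $-A'(t)\asymp k(t)/t^2$.

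### The normal coordinates

**Lemma 4.** Let $i_{j+1}\ge2i_j$, and let $\pi_i=N(0,i^{-\alpha})$ for all $i$ other than the $i_j$. There are constants $C_n\asymp k/n$ such that these coordinates contribute $C_n+o_P(d)$ to $T_n(b)$, and $C_n-Fk/n+o_P(d)$ to $T_n(\beta)$. Their risk is $O(k/n)$.

Proof. The calculation follows Freedman's. Let $w_i=n/(n+i^\alpha)$ and $C_n=\sum w_i/n$, with sums taken over the normal coordinates. The omitted $w_i$ add up to $O(\log n)$. Comparison with integrals of monotone or unimodal functions gives $\sum w_i\asymp k$ and $\sum w_i(1-w_i)=Fk+O(\log n)$.

The posterior makes the $b_i-\hat\beta_i$ independent $N(0,w_i/n)$ variables. Their sum of squares has mean $C_n$ and variance $O(k/n^2)=o(d^2)$.

For the sampling distribution, $\hat\beta_i-\beta_i=w_i\epsilon_i-(1-w_i)\beta_i$. Since $1-w_i\le\min\{1,(i/k)^\alpha\}$ and $s\le\alpha$, the squared bias is

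$$J=\sum(1-w_i)^2\beta_i^2\le\|\beta\|_s^2\,k^{-2s}=\|\beta\|_s^2\,k^{\alpha-2s}/n=o(d).$$

The sum of squares has mean $\sum w_i^2/n+J=C_n-Fk/n+o(d)$. Its variance is at most $2\sum w_i^4/n^2+4J/n=o(d^2)$. QED

In the next two lemmas, *all true values are 0*. The observations are $Z_i/\sqrt n$, and $M_i,Q_i,V_i$ are the posterior moments, in the original units.

### The spikes

For $l\ge1$, let $h_l=\sqrt{2\kappa}\,l^{-\kappa-1/2}$. Group $l$ consists of $N_l=\lceil\exp(h_ll^{4\alpha}/2)\rceil$ coordinates. Each equals $\sqrt{h_l}$ or 0, with prior odds of 1 to $N_l$. The data eliminate the group at about $n=l^{4\alpha}$. This transition is the one known from the random energy model (Derrida, 1981) and from sparse detection (Ingster, 1997).

**Lemma 5.** With sums over all spikes,

(a) $E\sum Q_i=O(k/n)$ and $E\sum M_i^2=o(d)$;

(b) the posterior law of $[\sum(b_i-M_i)^2-g]/d$ converges to $N(0,1)$ in probability.

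Proof. In group $l$, the posterior odds are $o_i=N_l^{-1}\exp(\sqrt{nh_l}Z_i-nh_l/2)$. Let $p_i=o_i/(1+o_i)$, and let $\lambda_l$ be the sum of the $p_i$ over the group. For $0<r\le2$, summing over the group,

$$E\sum o_i^r=N_l^{1-r}e^{r(r-1)nh_l/2}\le2\exp\{(r-1)h_l(rn-l^{4\alpha})/2\}.\tag{13}$$

Recall that $n=x^{4\alpha}$. Because $\theta>2/3$, we have $h_ll^{4\alpha-2}=\sqrt{2\kappa}\,l^{4\theta-5/2}\ge l^{1/6}$ for all real $l\ge1$.

If $l\le x-1$, then $l^{4\alpha}\le n(1-1/x)$. Take $r=1-1/(2x)$ in (13), and use $p_i\le o_i^r$, to get $E\lambda_l\le2\exp(-x^{1/6}/8)$. There are at most two groups with $|l-x|<1$. For these, $E\lambda_l\le1$ and $h_l=O(d/\sqrt x)$. So the groups with $l<x+1$ have total risk $\sum h_lE\lambda_l=o(d)$, and can be ignored.

If $l\ge x+1$, then $n\le l^{4\alpha}(1-1/l)$. With $r=1+1/(2l)$, the right side of (13) is at most $\eta_l=2\exp(-l^{1/6}/8)$. Both $p_i^2$ and $o_i-p_i$ lie between 0 and $o_i^r$, while $E\sum o_i=1$. Therefore

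$$\operatorname{var}\lambda_l\le E\sum p_i^2\le\eta_l,\qquad E|\lambda_l-1|\le\eta_l+\sqrt{\eta_l}.$$

Summed over $l\ge x+1$, these bounds are smaller than any power of $1/n$. Furthermore,

$$\sum_{l\ge x+1}h_l=g+O(d/\sqrt x),\qquad\sum_{l\ge x+1}h_l^2=d^2[1+o(1)].$$

Claim (a) follows.

Given the data, the terms $(b_i-M_i)^2$ in these groups are independent and bounded by $h_l=O(d/\sqrt x)$. Their means $h_lp_i(1-p_i)$ add up to $g+o_P(d)$. Their variances $h_l^2p_i(1-p_i)(1-2p_i)^2$ add up to $d^2[1+o_P(1)]$. Claim (b) follows from the Berry-Esseen theorem. QED

### The coins

Fix a smooth function $\chi$, vanishing off $(-1,1)$, with $\sum_{m\in\mathbb Z}\chi(v-m)^2=1$ for all $v$. For each $m\ge m_0$, there is a generation of $2m$ coins. Half have phase $\phi=0$, and half have phase $\phi=\pi/2$. For a coin in generation $m$, define

$$\bar y(t)=\frac1{6m}\int_t^\infty|A'(v)|\,1\{2^{m-1}\le v\le2^{m+2}\}\,dv,$$

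$$D(t)=\frac{4\alpha}{\sqrt m}\,\chi(\log_2t-m)\,k(t)^{\theta-1/4}\sin[x(t)+\phi],$$

and $y_\pm=\bar y\pm D'$.

On the support of $D$, we have $|D''(t)|\le Ck(t)^{\theta+1/4}/t^2$ and $|\bar y'(t)|\ge ck(t)/(mt^2)$. Since $\theta<3/4$, we can choose $m_0$ so large that $|D''|\le|\bar y'|$. Then $y_+$ and $y_-$ are non-increasing, constant up to $2^{m-1}$, and zero from $2^{m+2}$ on. Moreover,

$$|y_\pm'|\le|A'|,\qquad0\le y_\pm\le A(2^{m-1})/(6m).\tag{14}$$

Almost every large $v$ lies in exactly three of the intervals $[2^{m-1},2^{m+2}]$. Next, $D'(n)=0$ unless $|\log_2n-m|<1$. In that case,

$$D'(n)=\frac d{\sqrt m}\big[\chi(\log_2n-m)\cos(x+\phi)+O(k^{-1/4})\big].$$

So for large $n$, taking sums and the maximum over all coins,

$$\sum\bar y(n)=A(n),\qquad\sum D'(n)^2=d^2[1+o(1)],\qquad\max|D'(n)|=o(d).\tag{15}$$

The prior for a coin has two atoms for each integer $u\in[2^{m-1},2^{m+2}]$. The atom $(\pm,u)$ is located at $\pm\sqrt{y_\pm(u)}$, and has mass proportional to

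$$\exp\Big\{\tfrac12u\,y_\pm(u)+\tfrac12\int_u^\infty y_\pm\Big\}.$$

The atoms with $u=2^{m+2}$ are at 0.

**Lemma 6.** With sums over all coins,

(a) $E\sum Q_i=O(k/n)$ and $E\sum V_i=o(d)$;

(b) $[\sum M_i^2-A(n)]/d$ converges in law to $N(0,1)$.

Proof. By (14), the generations with $2^{m-1}>n^{\alpha/(\alpha-1)}$ contribute only $O(1/n)$ to $\sum Q_i$ and to $\sum\bar y(n)$. Discard them. There remain $O(\log^2n)$ coins, each with at most $n^C$ atoms.

For one such coin, multiply the prior by the likelihood. The posterior mass of $(\pm,u)$ is proportional to

$$\exp\Big\{\tfrac12\int_n^\infty y_\pm-\Psi_\pm(u)\pm Z\sqrt{ny_\pm(u)}\Big\},\tag{16}$$

where

$$\Psi_\pm(u)=\tfrac12\int_n^u[y_\pm(v)-y_\pm(u)]\,dv.$$

By monotonicity, $\Psi_\pm(u)\ge0$ whether $u>n$ or $u<n$.

*The magnitude.* Fix a sign and omit it from the notation. Let $z(u)=n|y(u)-y(n)|$. On $[n/2,\infty)$, the function $y$ has Lipschitz constant $Ck/n^2$. Hence $|y(v)-y(u)|\ge z(u)/(2n)$ whenever $|v-n|\le\min\{cnz(u)/k,\ n/2\}$. Consequently,

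$$\Psi(u)\ge c\min\{z(u)^2/k,\ z(u)\}.$$

The last term in the exponent of (16) differs from its value at $u=n$ by at most $|Z|\sqrt{z(u)}$.

Let $u_0$ be an integer in $[2^{m-1},2^{m+2}]$ nearest to $n$. If $n$ is in that interval, $z(u_0)$ and $\Psi(u_0)$ are $O(1)$. Otherwise both vanish, because $y$ is constant between $n$ and $u_0$.

Suppose $|Z|\le\log n$. If $z(u)\ge k^{2/3}\log n$ and $n$ is large, then $\Psi(u)-|Z|\sqrt{z(u)}\ge k^{1/3}$. Comparing with the atom at $u_0$, we see that all such atoms together have posterior mass at most $n^C\exp(-k^{1/3})$. Apart from this mass, $b^2$ is within $k^{2/3}(\log n)/n$ of $y_+(n)$ or $y_-(n)$, according to the sign of the atom.

The atoms are uniformly bounded, and $P\{|Z|>\log n\}=O(1/n)$. So $EQ\le\bar y(n)+O(d)$ for each coin, and $E\sum Q_i\le A(n)+O(d\log^2n)=O(k/n)$. By Lemma 2(c), $EV\le\sqrt{EQ/n}=O(\sqrt k/n)$. Summing over the coins proves (a).

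*The sign.* Only $O(\log n)$ coins have $|\log_2n-m|<1$. With probability tending to 1, all of them have $|Z|\ge k^{\theta-3/4}\log n$. For these coins,

$$y_\pm(u_0)\ge\bar y(2^{m+1})\ge\frac{ck}{n\log n}.$$

Suppose $Z>0$; the other case is symmetric. In (16), every negative atom has exponent at most $\frac12\int_n^\infty y_-$. The atom $(+,u_0)$ has exponent at least

$$\tfrac12\int_n^\infty y_+-C+ck^{\theta-1/4}\sqrt{\log n}.$$

But $\frac12\int_n^\infty(y_+-y_-)=-D(n)=O(k^{\theta-1/4})$. So the negative atoms have total posterior mass at most $n^C\exp(-k^{\theta-1/4})$.

For the other coins, $y_+(n)=y_-(n)$ and the sign is immaterial. Thus, with probability tending to 1,

$$\sum Q_i=A(n)+\sum\operatorname{sign}(Z_i)D_i'(n)+O\big(k^{2/3}(\log n)^3/n\big).$$

The remainder is $o(d)$ because $\theta>2/3$. The signs are independent and symmetric. By (15) and Lindeberg's theorem, the random sum divided by $d$ converges to $N(0,1)$. Finally, $\sum M_i^2=\sum Q_i-\sum V_i$, and (b) follows from (a). QED

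### Assembling the prior

The spikes and coins must be placed in the sequence, where the true values need not be 0. We use a standard bound in terms of prior mass.

**Lemma 7.** In one dimension, suppose the prior gives mass at least $\eta$ to the interval of radius $1/\sqrt n$ around the truth. Then the risk is at most $[10+4\log(1/\eta)]/n$.

Proof. Take $n=1$ and the truth to be 0. The posterior expectation of $e^{b^2/4}$ is at most $e^{Z^2}/(\eta e^{-|Z|-1/2})$. By Jensen's inequality, $Q/4\le Z^2+|Z|+1/2+\log(1/\eta)$. Take expectations. QED

**Proof of Theorem 3.** List the priors of all the spikes and coins as $\nu_1,\nu_2,\dots$. They are supported on a common bounded interval, each has an atom at 0, and their second moments are summable. Choose indices with $i_1\ge2$, $i_{j+1}\ge2i_j$, and $i_j\ge1/\nu_j\{0\}$. Call these indices special, and set

$$\pi_i=(1-i^{-2})\,\nu_j+i^{-2}N(0,1)\quad\text{for }i=i_j.$$

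For all other $i$, set $\pi_i=N(0,i^{-\alpha})$. This prior satisfies (2).

Consider first the *ideal* problem, where the special coordinates have priors $\nu_j$ and true values 0. By Lemmas 5 and 6, their risk is $O(k/n)$. Their contribution to $T_n(b)$ has posterior law asymptotically $N(g,d^2)$. Their contribution to $T_n(\beta)$ has sampling law asymptotically $N(A(n),d^2)$. We claim that the same is true in the actual problem. Let $a=\max(3,3/s)$.

*Special indices $i\le n^a$.* There are $O(\log n)$ of these. Lemma 7 applies with $\eta=1/i$ in the ideal problem, and with $\eta=ci^{-2}n^{-1/2}$ in the actual one. In both, the total risk is $O(n^{-1}\log^2n)=o(d)$. These indices can be ignored.

*Special indices $i>n^a$.* By lacunarity, $\sum1/i$ and $\sum|\beta_i|$ over these indices are both $O(n^{-3})$. The normalizing constant of the $i$th posterior is at least $1/(2i)$, because of the atom at 0. So the part of the posterior that comes from the $N(0,1)$ component has density at most

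$$2i^{-1}\exp(nY_ib-nb^2/2)$$

relative to $N(0,1)$. The $P_\beta$-expectation of this bound is $2i^{-1}e^{n\beta_ib}$, and $n|\beta_i|\le1$ for large $n$. The integral of $1+b^2$ over this part of the posterior therefore has expectation $O(1/i)$.

Now replace each $\pi_{i_j}$ by $\nu_j$, keeping the data. The posteriors change by a total of $O(n^{-3})$ in expected variation distance. The sums of the absolute changes in the $M_i$ and in the $Q_i$ also have expectation $O(n^{-3})$. Since the $\nu_j$ have uniformly bounded supports, the change of center alters either sum of squares by $O_P(n^{-3})=o_P(d)$. So does replacing $(M_i-\beta_i)^2$ by $M_i^2$.

Finally, replace the true values by 0. The law of $Y_i$ changes by at most $\sqrt n|\beta_i|$ in variation distance, and these amounts sum to $O(n^{-5/2})$. The limit laws are unaffected. By boundedness, $\sum EQ_i$ changes by $O(n^{-5/2})$. This proves the claim.

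Add the normal coordinates, using Lemma 4. The total risk is $O(k/n)$, which is (a). The posterior law of $T_n(b)$ is asymptotically normal, with scale $d$ and center $C_n+g$. The sampling law of $T_n(\beta)$ is asymptotically normal, with the same scale and center

$$C_n-Fk/n+A(n)=C_n+g.$$

This proves (b) and (c), with $c_n=C_n+g$. By (b), the squared radius of $B_n(\gamma)$ is $c_n+d[\Phi^{-1}(\gamma)+o_P(1)]$, where $\Phi$ is the standard normal distribution function. Now (d) follows from (c). All the estimates involve $\beta$ only through the bound on $\|\beta\|_s$. QED
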